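# The optimal polynomial-time rate for estimating regression coefficients on the ℓ₁-ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a polynomial-time algorithm can estimate the coefficients of a regression function lying in the $\ell_1$-ball of an arbitrary bounded dictionary. If the minimax risk with $n$ examples is $r$, then, up to logarithms, one can efficiently attain risk $\sqrt r$ with $n$ examples, or risk $r$ with $n^2$ examples. Under the planted clique conjecture, no efficient algorithm guarantees risk $r^{1/2+\varepsilon}$ with $n^{2-\varepsilon}$ examples. We also prove lower bounds that allow unlimited preprocessing of the dictionary and of the input distribution.

*Keywords:* Learning theory, Sparsity, Minimax rates, Computational lower bounds

*MSC:* 62J07, 62C20, 68Q17

## 1. Introduction

In supervised learning the regression function is often modelled as a combination $f^*=\sum_s\beta^*_s\varphi_s$ of the elements of a dictionary, with $\beta^*$ in an $\ell_1$-ball. Estimating $f^*$ is the problem of *prediction*, and estimating $\beta^*$ in the $\ell_2$-norm is the problem of *selection*. De Vito et al. (2011) showed that a projected gradient iteration, stopped after finitely many steps, is consistent for both problems however the features are correlated. They obtained no rate, and left open which a priori conditions yield a polynomial one. Since their estimator is meant to be computed, a full answer should say what an efficient algorithm can achieve under such a condition, and whether this is all that the data allow. We give this answer for rates that are uniform on the ball.

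For prediction, efficiency costs little. Zhang (2013) gave, for every design matrix, a polynomial-time estimator within a logarithmic factor of the minimax risk on the $\ell_1$-ball. For selection, rates are known under restricted eigenvalue conditions (Raskutti et al. (2011); Negahban et al. (2012)) and under variational source conditions (Rastogi et al. (2026)). The Lasso can be polynomially suboptimal when the least eigenvalue of the design is small, but in that setting another efficient estimator is optimal (Pathak and Ma (2024)).

The closest computational lower bounds concern exactly sparse vectors, which form a nonconvex set. Zhang et al. (2014) treat estimators whose output must be sparse, and Buhai et al. (2024), Gupte et al. (2024) and Kelner et al. (2024) give evidence against general ones. Conditions on a dictionary can also be hard to verify (Wang et al. (2016); Bhattiprolu (2026)), which does not by itself prevent estimation. We know of no earlier polynomial gap between efficient and minimax estimators for selection on the $\ell_1$-ball, where least squares is a convex program.

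Uniform rates turn out to require an inequality of the form
$$\|h\|_2^2\le\tau\|h\|_1^2+\Lambda\,\mathbf E\Big(\sum_s h_s\varphi_s(X)\Big)^2\qquad\text{for all }h.\tag{1}$$
When $\tau$ and $\Lambda$ are powers of $n$, we prove that the optimal squared error under (1) is, up to factors $n^{o(1)}$,
$$\tau+\sqrt{\Lambda/n}\quad\text{for arbitrary estimators},\qquad \min\Big\{\tau+\frac{\Lambda}{\sqrt n},\ \sqrt\tau+\sqrt{\Lambda/n}\Big\}\quad\text{in polynomial time}.$$
The polynomial-time lower bound assumes the standard planted clique conjecture. The first term of the minimum is attained by the iteration of De Vito et al. (2011). Thus there is a range of parameters in which this iteration misses the minimax rate by a power of $n$ and is nevertheless optimal among all efficient algorithms.

One might hope to remove the obstruction by studying a fixed dictionary once and for all. We show that the same polynomial gap holds, without any conjecture, for statistical query algorithms tailored to one fixed dictionary and input distribution. We also show, under the hypergraph version of the conjecture, that the square root remains optimal for arbitrary polynomial-size circuits tailored in this way.

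The upper bounds adapt known methods. The lower bounds are the main contribution. They all follow from one construction, which enlarges *any* family of sign-valued functions into a dictionary satisfying (1), in such a way that the values of the regression function at random points appear among its coefficients.

Section 2 describes the model and the estimators. Section 3 states the results and gives the construction. Sections 4–6 contain the proofs, and Appendix A contains two auxiliary lemmas.

## 2. The model

A *design* $\mathfrak D$ consists of a probability space $(\mathcal X,\rho)$ and a dictionary $\varphi_1,\dots,\varphi_p:\mathcal X\to[-1,1]$. We write $\varphi=(\varphi_s)_s$ and $f_\beta=\sum_s\beta_s\varphi_s$. The norm of $L^2(\rho)$ is $\|\cdot\|_\rho$, and $B$ is the unit $\ell_1$-ball of $\mathbb R^p$. We observe $n\ge2$ independent copies of a pair $(X,Y)$ such that
$$X\sim\rho,\qquad |Y|\le1,\qquad \mathbf E[Y\mid X]=f_{\beta^*}(X),\qquad\beta^*\in B.\tag{2}$$
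The risk of an estimator and the minimax risk are
$$\mathcal R_n(\hat\beta,\mathfrak D)=\sup\mathbf E\|\hat\beta-\beta^*\|_2^2,\qquad \mathcal R_n^*(\mathfrak D)=\inf_{\hat\beta}\mathcal R_n(\hat\beta,\mathfrak D).$$
The supremum is over all $\beta^*$ and all laws satisfying (2). The estimators in the infimum may depend on $\mathfrak D$ in any way. Throughout, $\ell=\log(2pn)$ and $C$ denotes absolute constants.

**Definition 1.** A design is $(\tau,\Lambda)$-*stable* if (1) holds.

This is a population form of restricted strong convexity (Negahban et al. (2012)). The usual two-point argument shows that it is necessary for a uniform rate.

**Proposition 1.** *Every design is $(32r,32nr)$-stable, where $r=\mathcal R_n^*(\mathfrak D)$.*

*Proof.* Scale $h\ne0$ so that $\|h\|_1^2+n\|f_h\|_\rho^2=1/4$. Compare $\beta^*=0$ with $\beta^*=h$, taking $Y\in\{\pm1\}$. The $\chi^2$-divergence between the two samples is $(1+\|f_h\|_\rho^2)^n-1<1$, so their total variation distance is at most $1/2$. Since $\|\hat\beta\|_2^2+\|\hat\beta-h\|_2^2\ge\|h\|_2^2/2$, the two risks sum to at least $\|h\|_2^2/4$. Hence $\|h\|_2^2\le8r=32r(\|h\|_1^2+n\|f_h\|_\rho^2)$. □

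We use two estimators. The first is the iteration of De Vito et al. (2011),
$$\beta^0=0,\qquad\beta^{j+1}=P_B\Big[(1-\lambda\gamma)\beta^j+\frac\gamma n\sum_{i=1}^n\big(Y_i-f_{\beta^j}(X_i)\big)\varphi(X_i)\Big],\tag{3}$$
where $P_B$ is the Euclidean projection onto $B$. We take $\lambda=n^{-1/2}$ and $\gamma=1/(1+p)$, and call $\hat\beta^{\rm it}$ the result of $\lceil(1+p)\sqrt n\log n\rceil$ steps.

The second is a polyhedral estimate (Juditsky and Nemirovski (2020)), built from linear estimates of the kind used by Donoho (1994) and Javanmard and Montanari (2014). Fix $1\le d\le p$. For each set of $d$ coordinates take a $1/2$-net of the unit sphere supported on it. Let $\mathcal N_d$ be the union of these nets, chosen so that $|\mathcal N_d|\le(5p)^d$. For $v\in\mathcal N_d$, let $c^v\in\mathbb R^n$ minimize
$$Q_v(c)=\Big\|\frac1n\sum_ic_i\varphi(X_i)-v\Big\|_\infty+\delta\Big(\frac1n\sum_ic_i^2\Big)^{1/2},\qquad\delta=\sqrt{3d\ell/n}.$$
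Then set
$$\hat\theta_v=\frac1n\sum_ic^v_iY_i,\qquad\hat\beta^{(d)}\in\operatorname*{argmin}_{\beta\in B}\max_{v\in\mathcal N_d}|\langle v,\beta\rangle-\hat\theta_v|.\tag{4}$$
Both $\hat\beta^{\rm it}$ and $\hat\beta^{(1)}$ run in time polynomial in $n$ and $p$, since it suffices to solve the convex programs to accuracy $1/n$. Neither uses $\rho$, $\tau$ or $\Lambda$.

In the lower bounds $\mathcal X$ has size polynomial in $n$ and all data are rational. There a *polynomial-time estimator* is a randomized algorithm that receives the sample together with the full table of the values $\varphi_s(x)$ and $\rho(\{x\})$. We use the following conjecture (Jerrum (1992); Berthet and Rigollet (2013)).

**Planted clique conjecture.** *For no $\eta\in(0,1/2)$ can a randomized polynomial-time test distinguish, with both error probabilities tending to zero, the random graph $G(N,1/2)$ from the same graph with a clique added on $\lceil N^{1/2-\eta}\rceil$ random vertices.*

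## 3. Optimal rates for selection

**Theorem 1.** *For every $(\tau,\Lambda)$-stable design,*

1. $\mathcal R_n(\hat\beta^{\rm it},\mathfrak D)\le C\big(\tau+\Lambda\sqrt{\ell/n}\big)$;
2. $\mathcal R_n(\hat\beta^{(1)},\mathfrak D)\le C\big(\sqrt\tau+\sqrt{\Lambda\ell/n}\big)$;
3. $\mathcal R_n^*(\mathfrak D)\le C\big(\tau+\sqrt{\Lambda\ell/n}\big)$.

The third bound is attained by $\hat\beta^{(d)}$ with a large $d$, at a cost exponential in $d$. The next theorem shows that no efficient substitute exists.

For $a,b\in(0,1)$, let $\mathcal D_n(a,b)$ be the set of $(n^{-a},n^b)$-stable designs with $p\le n^{18}$. Put
$$\zeta^*=\min\Big\{a,\frac{1-b}2\Big\},\qquad\zeta=\max\Big\{\frac a2,\frac12-b\Big\}.$$

**Theorem 2.** *Assume the planted clique conjecture. For all $a,b\in(0,1)$ and $\varepsilon>0$, no polynomial-time estimator has risk $O(n^{-\zeta-\varepsilon})$ uniformly on $\mathcal D_n(a,b)$.*

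By Theorem 1 and Lemma 4, the minimax exponent on $\mathcal D_n(a,b)$ is $\zeta^*$. The better of the two efficient estimators has exponent $\min\{\zeta,\zeta^*\}$. This is therefore the optimal polynomial-time exponent.

**Remark 1.** The two exponents differ exactly when $1/2<a+b<1$. The iteration (3) is optimal among efficient algorithms whenever $a+2b\le1$. For example, at $a=b=1/3$ the minimax rate is $n^{-1/3}$, the iteration attains $n^{-1/6}$, and no efficient algorithm improves this exponent.

We can also compare an algorithm with the minimax risk of each individual design.

**Corollary 1.** *For every design, with $r=\mathcal R_n^*(\mathfrak D)$,*
$$\mathcal R_n(\hat\beta^{(1)},\mathfrak D)\le C\sqrt{\ell r},\qquad\mathcal R_{\lceil n^2\ell\rceil}(\hat\beta^{\rm it},\mathfrak D)\le Cr.$$
*Under the planted clique conjecture, for no $\varepsilon\in(0,1/2]$ and $t>0$ is there a polynomial-time estimator such that*
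$$\mathcal R_{n'}(\hat\beta,\mathfrak D)=O\big(\log^t(2pn')\,r^{1/2+\varepsilon}\big)$$
*uniformly over all designs, all $n$ and all $n'\ge n^{2-\varepsilon}$.*

*Proof.* The upper bounds follow from Proposition 1 and Theorem 1.

For the lower bound, write $1/(2-\varepsilon)=1/2+\xi$. Take $a=2\xi/3$ and $b=(1-a)/2$, so that $\zeta=a/2$. Given $n'$, let $n=\lfloor(n')^{1/2+\xi}\rfloor$. Since $(1/2+\xi-b)/2=a$, part 3 of Theorem 1 gives $r=O((n')^{-a}\sqrt{\log n'})$ on $\mathcal D_{n'}(a,b)$. The supposed estimator would have risk $(n')^{-a/2-a\varepsilon+o(1)}$ there, contradicting Theorem 2. □

We next fix the design in advance and let the algorithm depend on it arbitrarily. We consider two models of computation.

A *statistical query algorithm with sample size $n$* has unlimited computing power, but accesses the law $P$ of $(X,Y)$ only through the oracle VSTAT$(n)$ of Feldman et al. (2017). It chooses $[0,1]$-valued functions $\phi$ adaptively, and receives $P\phi$ with an error of at most
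$$\max\big\{1/n,\sqrt{P\phi\,(1-P\phi)/n}\big\}.$$

For circuits we use the *hypergraphic planted clique conjecture* (Luo and Zhang (2020)), in its nonuniform form and only for cliques of logarithmic size. It states that, for each $D\ge3$, no family of randomized polynomial-size circuits detects with vanishing errors a clique on $\lceil\log_2N\rceil$ random vertices of a random $D$-uniform hypergraph with $N$ vertices and density $1/2$.

**Theorem 3.**

1. *Let $a,b\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, one design in $\mathcal D_n(a,b)$ has the following property. For every statistical query algorithm with sample size $n$ and at most $n^{c\log n}$ queries, there are a law satisfying (2) and a valid oracle for which $\|\hat\beta-\beta^*\|_2^2\ge n^{-\zeta-\varepsilon}$ with probability at least $1/2$.*
2. *Assume the hypergraphic conjecture, and let $\varepsilon\in(0,1/2]$ and $t>0$. There are designs $\mathfrak D_n$ with $p\le n^{18}$, defined for infinitely many $n$, on which no family of randomized polynomial-size circuits has risk $O(\ell^t\,\mathcal R_n^*(\mathfrak D_n)^{1/2+\varepsilon})$.*

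Part 1 needs no conjecture. Part 2 shows that the exponent $1/2$ cannot be improved by preprocessing. The ratio of risks that it establishes is an arbitrarily large power of $\log n$. We do not obtain a power of $n$ for general circuits.

**Remark 2.** De Vito et al. (2011) estimate the representation of $f^*$ with least $\ell_2$-norm in the ball. Depending on the radius, this is the Lasso, elastic-net or Tikhonov representation. Theorem 1 applies to every representation in $B$, hence to this one. Theorems 2 and 3 apply to it as well, because by (1) any two representations are within squared distance $4\tau$, which in our hard designs is negligible compared with the lower bound.

Uniform rates require a finite dictionary. If $\sum_s\varphi_s^2$ is bounded and the dictionary is infinite, testing (1) on coordinate vectors gives $\tau\ge1$.

### 3.1. Construction of the hard designs

Let $U$ be a finite set with uniform measure $\nu$. Let $\psi_1,\dots,\psi_q:U\to\{\pm1\}$ be arbitrary, and write $\psi_\alpha=\sum_j\alpha_j\psi_j$. Let $m\ge2$ be a power of two and $k$ a positive integer, with $k^2\le m\le|U|$. Put
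$$L=\lceil\log(2qm|U|)\rceil,\qquad M=\lceil2\sqrt{mL}\rceil.$$
Draw independently $u_1,\dots,u_m\sim\nu$ and uniform signs $\epsilon_1,\dots,\epsilon_m$.

The input space is the disjoint union of $U$, $\mathcal X_2$ and $\mathcal X_3$. Each part has mass $1/3$, spread uniformly. The set $\mathcal X_2$ indexes the rows of the $m\times m$ Hadamard matrix $H$. The set $\mathcal X_3$ indexes the rows of a Hadamard matrix of order between $qk^2$ and $2qk^2$. Its columns provide orthonormal sign-valued functions $w_{jl}$ on $\mathcal X_3$, for $j\le q$ and $l\le k^2$.

The dictionary has the following $p=qk^2+m$ elements.

| | $x\in U$ | $x\in\mathcal X_2$ | $x\in\mathcal X_3$ |
|---|---|---|---|
| $\varphi_{jl}(x)$, for $j\le q$, $l\le k^2$ | $\psi_j(x)$ | $\frac1M\sum_iH_{xi}\epsilon_i\psi_j(u_i)$ | $\frac12\big(w_{jl}(x)-k^{-2}\sum_{l'}w_{jl'}(x)\big)$ |
| $\varphi_i(x)$, for $i\le m$ | $0$ | $-\frac kMH_{xi}\epsilon_i$ | $0$ |

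We write $z$ for the last $m$ coordinates of a coefficient vector.

**Proposition 2.** *For $\alpha\in\mathbb R^q$, let $\beta(\alpha)$ have coordinates $\beta_{jl}=\alpha_j/k^2$ and $z_i=\psi_\alpha(u_i)/k$. Then $f_{\beta(\alpha)}$ equals $\psi_\alpha$ on $U$ and vanishes elsewhere, and*
$$\|\beta(\alpha)\|_1=\|\alpha\|_1+\frac1k\sum_i|\psi_\alpha(u_i)|.\tag{5}$$
*With probability tending to one as $m\to\infty$, uniformly in the other data, the draw is **good**, meaning that:*

- *all features are bounded by one;*
- *no point occurs more than $\lceil\log|U|\rceil$ times among the $u_i$;*
- *the design is $(CL^3/k^2,\ CLm/k^2)$-stable.*

*Proof.* For a vector $h=((h_{jl}),z)$ put $\alpha_j=\sum_lh_{jl}$ and $h'_{jl}=h_{jl}-\alpha_j/k^2$. On the three parts of the input space, $f_h$ equals respectively
$$\psi_\alpha(x),\qquad\frac1M\sum_iH_{xi}\epsilon_i\big(\psi_\alpha(u_i)-kz_i\big),\qquad\frac12\sum_{j,l}h'_{jl}w_{jl}(x).$$
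This proves the assertions on $\beta(\alpha)$. By orthogonality it also gives
$$3\|f_h\|_\rho^2=\|\psi_\alpha\|_\nu^2+\frac1{M^2}\sum_i\big(\psi_\alpha(u_i)-kz_i\big)^2+\frac14\|h'\|_2^2.\tag{6}$$

Since $k\le M$, only the values of $\varphi_{jl}$ on $\mathcal X_2$ can exceed one in absolute value. By Hoeffding's inequality this has probability at most $2qm\,e^{-2L}\le1/m$. A given point occurs at least $j$ times among the $u_i$ with probability at most $1/j!$, and $|U|/\lceil\log|U|\rceil!\to0$.

By Lemma 3, with probability at least $1-1/m$,
$$\sum_i\psi_\alpha(u_i)^2\le C\big(m\|\psi_\alpha\|_\nu^2+L^3\|\alpha\|_1^2\big)\qquad\text{for all }\alpha.\tag{7}$$
Using (6), (7) and $\|\alpha\|_1\le\|h\|_1$, we obtain
$$k^2\|z\|_2^2\le6M^2\|f_h\|_\rho^2+2\sum_i\psi_\alpha(u_i)^2\le C\big(mL\|f_h\|_\rho^2+L^3\|h\|_1^2\big)$$
and
$$\sum_{j,l}h_{jl}^2=\|h'\|_2^2+\frac{\|\alpha\|_2^2}{k^2}\le12\|f_h\|_\rho^2+\frac{\|h\|_1^2}{k^2}.$$
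Since $m\ge k^2$, stability follows. □

For $W\subset U$ write $I_W=\{i:u_i\in W\}$. Suppose that $\psi_\alpha=1_W$ with $\|\alpha\|_1\le1$, and that $|I_W|\approx k$. Then $\beta(\alpha)$ has bounded $\ell_1$-norm, and its last block is $1_{I_W}/k$. Estimating it with squared error $o(1/k)$ therefore locates points of $W$. Stability, on the other hand, permits squared error close to $1/k^2$. Each lower bound below chooses a family of sets $W$ that are hard to locate.

For Theorem 2 and part 1 of Theorem 3 we fix $\eta>0$ with $2\eta<\varepsilon$ and $\zeta+3\eta<1/2$, and take
$$m\asymp n^{1/2+\zeta+3\eta},\qquad k\asymp n^{\zeta+2\eta}.\tag{8}$$
Then $k^2\le m\le n$ for large $n$. Suppose that $q\le n^{16}$ and $n\le|U|\le n^4$, so that $L=O(\log n)$. Since $2\zeta\ge a$ and $1/2-\zeta\le b$,
$$L^3/k^2=o(n^{-a}),\qquad Lm/k^2=O(n^{1/2-\zeta-\eta}\log n)=o(n^b).$$
Hence, for large $n$, every good draw belongs to $\mathcal D_n(a,b)$.

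## 4. Proof of Theorem 1

We first control the linear estimates in (4).

**Lemma 1.** *For each $v\in\mathcal N_d$, with probability at least $1-4e^{-3d\ell}$,*
$$|\hat\theta_v-\langle v,\beta^*\rangle|\le C(\sqrt\tau+\delta\sqrt\Lambda).$$

*Proof.* Stability gives $\langle v,h\rangle\le\sqrt\tau\|h\|_1+\sqrt\Lambda\|f_h\|_\rho$ for all $h$. The right side is the support function of the compact convex set
$$[-\sqrt\tau,\sqrt\tau]^p+\{\mathbf E[g(X)\varphi(X)]:\|g\|_\rho\le\sqrt\Lambda\}.$$
So $v$ lies in this set. That is, some $g$ with $\|g\|_\rho\le\sqrt\Lambda$ satisfies $\|\mathbf E[g\varphi]-v\|_\infty\le\sqrt\tau$.

Put $\bar g=g\,1\{|g|\le\sqrt\Lambda/\delta\}$, so that $\mathbf E|g-\bar g|\le\delta\sqrt\Lambda$. Let $x=n\delta^2=3d\ell$, and note that $x\ge\log(2p)$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$,
$$\Big\|\frac1n\sum_i\bar g(X_i)\varphi(X_i)-\mathbf E[\bar g\varphi]\Big\|_\infty\le C\delta\sqrt\Lambda,\qquad\frac1n\sum_i\bar g(X_i)^2\le C\Lambda.$$
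On this event the choice $c_i=\bar g(X_i)$ shows that $Q_v(c^v)\le\sqrt\tau+C\delta\sqrt\Lambda$.

Now condition on the inputs. The bias of $\hat\theta_v$ is at most the first term of $Q_v(c^v)$, because $\|\beta^*\|_1\le1$. By Hoeffding's inequality, its deviation from its mean is at most $\sqrt2$ times the second term, with probability at least $1-2e^{-x}$. □

*Proof of Theorem 1.* Testing (1) on a coordinate vector gives $\tau+\Lambda\ge1$. Additive terms of order $1/n$ are therefore absorbed by each of the three bounds.

*Part 1.* The empirical Gram matrix has eigenvalues in $[0,p]$, so the map in (3) is a contraction with factor $1-\lambda\gamma$. Its fixed point $\tilde\beta$ minimizes $\frac1n\sum_i(Y_i-f_\beta(X_i))^2+\lambda\|\beta\|_2^2$ on $B$, and $\|\hat\beta^{\rm it}-\tilde\beta\|_2\le1/n$.

Put $h=\tilde\beta-\beta^*$, so that $\|h\|_1\le2$. Comparing the objective at $\tilde\beta$ and at $\beta^*$ gives
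$$\frac1n\sum_if_h(X_i)^2\le\lambda+4\Big\|\frac1n\sum_i\big(Y_i-f_{\beta^*}(X_i)\big)\varphi(X_i)\Big\|_\infty.$$
The left side differs from $\|f_h\|_\rho^2$ by at most four times the largest entrywise deviation of the empirical Gram matrix from its mean. By Hoeffding's inequality, both maxima have expectation at most $C\sqrt{\ell/n}$. Thus $\mathbf E\|f_h\|_\rho^2\le C\sqrt{\ell/n}$, and (1) gives the claim.

*Parts 2 and 3.* We may assume $\tau\le1$ and $0<\Lambda\ell\le n$. Put $\omega=C(\sqrt\tau+\sqrt{\Lambda d\ell/n})$. By Lemma 1, all the $\hat\theta_v$ have error at most $\omega$, except with probability $4(5p)^de^{-3d\ell}\le4/n$. The exceptional event contributes at most $16/n$ to the risk.

Otherwise $h=\hat\beta^{(d)}-\beta^*$ satisfies $|\langle v,h\rangle|\le2\omega$ for all $v\in\mathcal N_d$. Its $d$ largest coordinates then have Euclidean norm at most $4\omega$, and every other coordinate is at most $4\omega/\sqrt d$ in absolute value. Hence
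$$\|h\|_2^2\le16\omega^2+8\omega/\sqrt d,$$
where the last term is absent if $d=p$. The choice $d=1$ gives part 2. For part 3, take $d=\min\{p,\lceil\sqrt{n/(\Lambda\ell)}\rceil\}$ and use $\omega/\sqrt d\le\omega^2+1/d$. □

## 5. Proof of Theorem 2

We first turn an estimator into a test. Consider the construction of Section 3.1 with $|U|=n$, and put
$$J=2\lceil\log n\rceil,\qquad\mu=1/(2J).$$
For $W\subset U$, let $\mathbb Q_W$ be the law of a vector $\sigma\in\{\pm1\}^U$ that equals one on $W$ and has independent uniform signs elsewhere. Call $W$ *admissible* if $k/2\le|I_W|\le2k$ and there is $\alpha$ with
$$\|\alpha\|_1\le1,\qquad\|\psi_\alpha-1_W\|_\infty\le n^{-2}.$$

**Lemma 2.** *Given an estimator, there is a randomized test on $\sigma$ that calls the estimator once, otherwise runs in polynomial time, and has the following properties.*

1. *For every draw, it accepts under $\mathbb Q_\emptyset$ with probability at most $\exp(-\mu^2k/32)$.*
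2. *Along any sequence of good draws with $\mu^2k\to\infty$ and $\mathcal R_n(\hat\beta,\mathfrak D)=o(\mu^2/k)$, it accepts under $\mathbb Q_W$ with probability tending to one, uniformly over admissible $W$.*

*Proof.* Draw $X_1,\dots,X_n\sim\rho$. Reject if some point of $U$ occurs more than $J$ times in the list $X_1,\dots,X_n,u_1,\dots,u_m$. For a good draw this has probability at most $n/\lceil\log n\rceil!=o(1)$.

Otherwise we label the list by a cloning step of the kind used by Brennan et al. (2018). Suppose that $u\in U$ occurs $j\le J$ times. Let $P_0$ and $P_1$ be the laws of $j$ independent signs with means $0$ and $\mu$. Since $(1+\mu)^J\le2$, the measure $2P_0-P_1$ is a probability. Draw the $j$ labels from $P_1$ if $\sigma(u)=1$, and from $2P_0-P_1$ otherwise. Give independent uniform labels to the inputs outside $U$.

Under $\mathbb Q_W$, given the list, the resulting labels $Y_1,\dots,Y_n,Y'_1,\dots,Y'_m$ are independent. Their mean is $\mu$ at points of $W$ and zero elsewhere.

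Run the estimator on $(X_i,Y_i)_{i\le n}$, and let $\hat z$ be the last block of its output. Accept if
$$\langle\hat z,Y'\rangle>\tfrac14\mu\sqrt k\,\|\hat z\|_2.$$
Under $\mathbb Q_\emptyset$ the vector $Y'$ is uniform and independent of $\hat z$. Hoeffding's inequality gives part 1.

Now let $W$ be admissible and put $\beta^*=\mu\beta(\alpha)$. By (5), $\|\beta^*\|_1\le4\mu\le1$. By Proposition 2, $\|f_{\beta^*}-\mu1_W\|_\infty\le n^{-2}$. The simulated sample is therefore within total variation distance $o(1)$ of a sample from (2) with this $\beta^*$. The last block of $\beta^*$ is within $\mu\sqrt m/(kn^2)$ of $(\mu/k)1_{I_W}$, so Markov's inequality gives
$$\Big\|\hat z-\frac\mu k1_{I_W}\Big\|_2=o_P(\mu/\sqrt k).$$
Since $|I_W|\ge k/2$, the unit vector $\hat z/\|\hat z\|_2$ is within $o_P(1)$ of $1_{I_W}/\sqrt{|I_W|}$.

Given $\hat z$, the statistic $\langle\hat z,Y'\rangle/\|\hat z\|_2$ thus has mean at least $(1-o_P(1))\mu\sqrt{k/2}$ and variance at most one. Chebyshev's inequality gives part 2. □

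*Proof of Theorem 2.* Suppose that such an estimator exists, and choose $\eta$ as in (8). We detect a planted clique $S$ of size $K=\lceil N^{1/2-\eta}\rceil$ in a graph with $N$ vertices.

Let $A(u,v)=1$ for edges and $A(u,v)=-1$ for non-edges. Take disjoint vertex sets $U,V,V'$, each of size $n=\lfloor N/3\rfloor$. Define $q=n^{16}$ functions on $U$ by
$$\psi_{v_1,\dots,v_{16}}(u)=\prod_{l=1}^{16}A(u,v_l),\qquad(v_1,\dots,v_{16})\in V^{16}.$$
Choose a power of two $m$ as in (8) and put $k=\lceil mK/N\rceil$, which also satisfies (8). Build the design of Section 3.1.

For each $v\in V'$, run the test of Lemma 2 on $\sigma=A(\cdot,v)$, stopping the estimator if it exceeds its time bound. Report a clique if some run accepts. The whole procedure takes polynomial time.

Without a planted clique, each $\sigma$ has law $\mathbb Q_\emptyset$ and is independent of the design. The probability of error is at most $n\exp(-\mu^2k/32)=o(1)$.

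With a planted clique, each of $U,V,V'$ contains $(1+o_P(1))K/3$ vertices of $S$. This exceeds $n^{1/3}$ with probability tending to one, since $\eta<1/6$. Put $W=S\cap U$, and let $\alpha$ be the uniform probability vector on $(S\cap V)^{16}$. Then
$$\psi_\alpha(u)=\Big(\frac1{|S\cap V|}\sum_{v\in S\cap V}A(u,v)\Big)^{16}.$$
This equals one on $W$. By Hoeffding's inequality, the inner average has absolute value at most $n^{-1/8}$ for all $u\notin W$, except with probability $2n\exp(-n^{1/12}/2)$. Hence $\|\psi_\alpha-1_W\|_\infty\le n^{-2}$. Given $S$, the variable $|I_W|$ is binomial with mean $(1+o_P(1))k$.

Thus, with probability tending to one, $W$ is admissible and the draw is good. The design then belongs to $\mathcal D_n(a,b)$, so the risk on it is $O(n^{-\zeta-\varepsilon})=o(\mu^2/k)$.

Finally take $v\in S\cap V'$. Given $S$ and the design, $A(\cdot,v)$ has law $\mathbb Q_W$. By Lemma 2 this run accepts with probability tending to one, contradicting the conjecture. □

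## 6. Proof of Theorem 3

In the preceding proof a design hides a single set $W$, which preprocessing could find. We now need one family $(\psi_j)$ of polynomial size that represents superpolynomially many sets. The characters of $\mathbb F_2^E$ have this property, because the indicator of any affine subspace has Fourier coefficients of $\ell_1$-norm one. These indicators are the analogues of the combs of Donoho and Stark (1989).

*Proof of part 1.* Let $U=\mathbb F_2^E$ with $n^3\le2^E<2n^3$, and let the $\psi_j$ be all its characters. Choose $\theta=2^{-d}\asymp n^{-1/2-\eta}$, a power of two $m$ as in (8), and $k=m\theta$. Since $m^2/|U|\to0$, there is a good draw in which the $u_i$ are distinct. Fix such a draw. It belongs to $\mathcal D_n(a,b)$.

Let $V$ be a uniform $d$-dimensional subspace of $\mathbb F_2^E$, and let $W$ be a uniform coset of $V^\perp$. Then $1_W=\psi_{\alpha_W}$, where $\alpha_W$ equals $\pm\theta$ on $V$ and zero elsewhere. A point lies in $W$ with probability $\theta$, and two distinct points do so with probability at most $\theta^2$. So $|I_W|$ has mean $k$ and variance at most $k$.

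With probability $1-o(1)$ we therefore have $k/2\le|I_W|\le2k$, and then $\beta_W=\beta(\alpha_W)/3$ belongs to $B$. Let $P_W$ and $P_\emptyset$ be the laws with sign-valued outputs and regression functions $\frac131_W$ and $0$.

Fix a query $\phi$, and put $g(u)=(\phi(u,1)-\phi(u,-1))/2$ for $u\in U$. Writing $y_0=P_\emptyset\phi$ and $y=P_W\phi$, we have
$$y-y_0=\tfrac19\langle g,1_W\rangle_\nu,\qquad\tfrac13\|g\|_\nu^2\le\operatorname{Var}_{P_\emptyset}\phi\le y_0(1-y_0).$$
Say that $\phi$ *exposes* $W$ if $|\langle g,1_W\rangle_\nu|>\|g\|_\nu/\sqrt n$. If it does not, then $\Delta=|y-y_0|$ satisfies
$$27n\Delta^2\le y_0(1-y_0)\le y(1-y)+\Delta.$$
Hence $\Delta\le1/n$ or $n\Delta^2\le y(1-y)$. In both cases $y_0$ is a valid answer under $P_W$.

We bound the probability of exposure by an average correlation argument (Feldman et al. (2017)). Put $T=1/(\theta\sqrt n)\asymp n^\eta$. Exposure implies that $V$ lies in the set
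$$\mathcal A=\Big\{V:\sum_{j\in V}|\langle g,\psi_j\rangle_\nu|>T\|g\|_\nu\Big\}.$$
Suppose that $\mathcal A$ has probability $\pi>0$. Average its defining inequality over $V\in\mathcal A$, and apply the Cauchy–Schwarz inequality and Parseval's identity. With $V'$ an independent copy of $V$, this gives
$$T^2\le\big\|\mathbf E[1_V\mid V\in\mathcal A]\big\|_2^2=\mathbf E\big[\,|V\cap V'|\ \big|\ V,V'\in\mathcal A\big].$$

Any $i$ linearly independent vectors lie in $V$ with probability at most $2^{(d-E)i}$. A union bound over $i$-tuples from a fixed $V'$ gives, for large $n$,
$$\mathbb P(\dim(V\cap V')\ge i)\le2^{(2d-E)i}\le n^{-i}.$$
Take $i=\lfloor\log_2(T^2/2)\rfloor$. Then $T^2\le T^2/2+2^dn^{-i}/\pi$, so $\pi\le n^{1-i}\le n^{-2c\log n}$ for some $c=c(\eta)>0$.

Now fix the random bits of an algorithm making at most $n^{c\log n}$ queries, and answer each query by $P_\emptyset\phi$. The queries and the last block $\hat z$ of the output do not depend on $W$. With probability $1-o(1)$ no query exposes $W$. In that case the same run occurs under the oracle for $P_W$ that returns $P_\emptyset\phi$ whenever this is valid, and $P_W\phi$ otherwise.

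Let $v$ be a unit vector of which $\hat z$ is a multiple. Then
$$\mathbf E\langle v,1_{I_W}\rangle^2\le\theta+\theta^2m=o(k).$$
Consequently, with probability $1-o(1)$,
$$\Big\|\hat z-\frac{1_{I_W}}{3k}\Big\|_2^2\ge\frac{|I_W|-\langle v,1_{I_W}\rangle^2}{9k^2}\ge\frac1{20k}\ge n^{-\zeta-\varepsilon}.$$
All these estimates are uniform in the algorithm and its random bits. Averaging over the bits, we find a $W$ with $\beta_W\in B$ for which the last inequality holds with probability at least $1/2$. □

*Proof of part 2.* Fix an integer $D>3(t+5)/(2\varepsilon)$. Implied constants may depend on $D$. Let $U$ be the set of $D$-element subsets of $\{1,\dots,N\}$, and put
$$n=\binom ND,\qquad K=\lceil\log_2N\rceil,\qquad E=(D+2)K.$$
Draw independent uniform vectors $\xi_1,\dots,\xi_N\in\mathbb F_2^E$. For $u\in U$ put $\xi_u=\sum_{v\in u}\xi_v$, and define
$$\psi_j(u)=(-1)^{\langle j,\xi_u\rangle},\qquad j\in\mathbb F_2^E.$$

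Let $S$ be a random set of $K$ vertices and put $W=\{u\in U:u\subset S\}$. Let $\alpha$ be the uniform probability vector on $\{\xi_v:v\in S\}^\perp$. Then $\psi_\alpha(u)$ equals one if $\xi_u$ lies in the span of $\{\xi_v:v\in S\}$, and zero otherwise. For $u\notin W$, the vector $\xi_u$ is uniform and independent of that span. Hence $\psi_\alpha=1_W$, except with probability at most $n2^{K-E}\le1/N$.

Put $w=|W|=\binom KD$. Choose a power of two $m\asymp nw^{-2/3}$, and let $k=\lceil mw/n\rceil\asymp w^{1/3}$. For large $N$ we have $k^2\le m\le n$ and $p\le n^{18}$. Moreover
$$L\asymp\ell\asymp\mu^{-1}\asymp\log n,\qquad k\asymp\ell^{D/3},\qquad m\asymp n/k^2.$$
The variable $|I_W|$ is binomial with mean $(1+o(1))k$. So, with probability tending to one over the $\xi_v$, the draw and $S$, the draw is good and $W$ is admissible.

We can therefore fix the $\xi_v$ and a good draw so that $W$ is admissible with probability $1-o(1)$ over $S$ alone. This defines $\mathfrak D_n$, independently of any estimator. By Proposition 2 and part 3 of Theorem 1,
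$$\mathcal R_n^*(\mathfrak D_n)=O\Big(\frac{\ell^3}{k^2}+\sqrt{\frac{\ell^2m}{k^2n}}\Big)=O(\ell^3/k^2).$$

A circuit family as in the statement would have risk $O(\ell^{t+3}k^{-1-2\varepsilon})$. By the choice of $D$ this is $o(\mu^2/k)$, and also $\mu^2k\to\infty$. The sign vector of a random hypergraph has law $\mathbb Q_\emptyset$, and with a clique planted on $S$ it has law $\mathbb Q_W$. With $\mathfrak D_n$ hard-wired, the test of Lemma 2 is then a randomized polynomial-size circuit that detects the clique with vanishing errors. This contradicts the conjecture. □

## Appendix A. Auxiliary results

The first lemma is a one-sided restricted isometry estimate of the type proved by Rudelson and Vershynin (2008). We give a short proof by Maurey's sampling method on dyadic levels, in the spirit of Bourgain (2014) and Haviv and Regev (2016).

**Lemma 3.** *In the setting of Section 3.1, inequality (7) holds with probability at least $1-1/m$.*

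*Proof.* Let $j_0=\lceil\log_4m\rceil\le L$. For $1\le j\le j_0$ put $d_j=32\cdot4^jL$. Let $\mathcal G_j$ be the set of averages of $d_j$ functions chosen, with repetition, from $\{\pm\psi_s\}$. Then $|\mathcal G_j|\le e^{d_jL}$. For $g\in\mathcal G_j$ put $F_g=\{|g|>\frac34 2^{-j}\}$.

A binomial variable $Z$ satisfies $\mathbf Ee^Z\le e^{2\mathbf EZ}$. By a union bound, except with probability $\sum_je^{-2d_jL}\le1/m$,
$$\#\{i:u_i\in F_g\}\le2m\,\nu(F_g)+3d_jL\qquad\text{for all }j\le j_0,\ g\in\mathcal G_j.\tag{A.1}$$

Assume (A.1), and by homogeneity let $\|\alpha\|_1=1$. Average $d_j$ independent functions, each equal to $\operatorname{sign}(\alpha_s)\psi_s$ with probability $|\alpha_s|$. By Hoeffding's inequality, this average is within $2^{-j}/4$ of $\psi_\alpha$ on all of $U$, except with probability $2|U|e^{-L}<1$. So some $g\in\mathcal G_j$ satisfies
$$\{|\psi_\alpha|>2^{-j}\}\subset F_g\subset\{|\psi_\alpha|>2^{-j-1}\}.$$

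For $|y|\le1$ we have
$$y^2\le4^{-j_0}+4\sum_{j\le j_0}4^{-j}1\{|y|>2^{-j}\},\qquad\sum_{j\ge1}4^{-j}1\{|y|>2^{-j-1}\}\le6y^2.$$
Combining these facts with (A.1) gives
$$\sum_i\psi_\alpha(u_i)^2\le1+48m\|\psi_\alpha\|_\nu^2+384L^3.\qquad\square$$

The second lemma is the routine statistical lower bound.

**Lemma 4.** *For $a,b\in(0,1)$ and large $n$, some design in $\mathcal D_n(a,b)$ has minimax risk at least $n^{-\zeta^*}/C$.*

*Proof.* Let $w_1,\dots,w_p$ be orthonormal sign-valued functions.

First take $p=\lceil n^a\rceil$ and $\varphi_s=\frac12(w_s-p^{-1}\sum_{s'}w_{s'})$. This design is $(1/p,4)$-stable. The vectors $\pm(1/p,\dots,1/p)$ both represent the zero function, so the risk is at least $1/p$.

Next take $p=\lceil2n^{(1-b)/2}\rceil$ and $\varphi_s=n^{-b/2}w_s$. This design is $(0,n^b)$-stable. Let $\beta^*$ be uniform on $\{\pm1/(2p)\}^p$, with sign-valued outputs. Two neighbouring vectors give one-sample $\chi^2$-divergence at most $4/(3n^bp^2)\le1/(3n)$. The two-point argument of Proposition 1, applied to each coordinate, gives risk at least $p\cdot p^{-2}/8=1/(8p)$.

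One of the two designs has the required risk. □

## References

Berthet, Q., Rigollet, P., 2013. Complexity theoretic lower bounds for sparse principal component detection. In: Proc. COLT.

Bhattiprolu, V., 2026. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531.

Bourgain, J., 2014. An improved estimate in the restricted isometry problem. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math. 2116, Springer.

Brennan, M., Bresler, G., Huleihel, W., 2018. Reducibility and computational lower bounds for problems with planted sparse structure. In: Proc. COLT.

Buhai, R.-D., Ding, J., Tiegel, S., 2024. Computational-statistical gaps for improper learning in sparse linear regression. In: Proc. COLT.

De Vito, E., Umanità, V., Villa, S., 2011. A consistent algorithm to solve Lasso, elastic-net and Tikhonov regularization. J. Complexity 27, 188–200.

Donoho, D. L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

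Donoho, D. L., Stark, P. B., 1989. Uncertainty principles and signal recovery. SIAM J. Appl. Math. 49, 906–931.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y., 2017. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM 64 (2).

Gupte, A., Vafa, N., Vaikuntanathan, V., 2024. Sparse linear regression and lattice problems. In: Proc. TCC.

Haviv, I., Regev, O., 2016. The restricted isometry property of subsampled Fourier matrices. In: Proc. SODA.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Jerrum, M., 1992. Large cliques elude the Metropolis process. Random Structures Algorithms 3, 347–359.

Juditsky, A., Nemirovski, A., 2020. On polyhedral estimation of signals via indirect observations. Electron. J. Stat. 14, 458–502.

Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2024. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In: Proc. COLT.

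Luo, Y., Zhang, A. R., 2020. Open problem: average-case hardness of hypergraphic planted clique detection. In: Proc. COLT.

Negahban, S., Ravikumar, P., Wainwright, M. J., Yu, B., 2012. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. Statist. Sci. 27, 538–557.

Pathak, R., Ma, C., 2024. On the design-dependent suboptimality of the Lasso. Preprint.

Raskutti, G., Wainwright, M. J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57, 6976–6994.

Rastogi, A., Bubba, T. A., Helin, T., Ratti, L., 2026. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468.

Rudelson, M., Vershynin, R., 2008. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 1025–1045.

Wang, T., Berthet, Q., Plan, Y., 2016. Average-case hardness of RIP certification. In: Proc. NIPS.

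Zhang, L., 2013. Nearly optimal minimax estimator for high-dimensional sparse linear regression. Ann. Statist. 41, 2149–2175.

Zhang, Y., Wainwright, M. J., Jordan, M. I., 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: Proc. COLT.
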